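\documentclass[11pt]{article}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\bibpunct{(}{)}{;}{a}{}{,}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pn}{\mathbb{P}_n}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\osc}{\operatorname{osc}}
\newcommand{\off}{\operatorname{off}}
\newcommand{\eps}{\varepsilon}
\newcommand{\hth}{\hat\theta}
\providecommand{\norm}[1]{\lVert#1\rVert}

\begin{document}

\title{Consistency of Penalized Estimation of Directed Acyclic Graphs\\ From High-Dimensional Discrete Data}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A Bayesian network for categorical data can be estimated by optimizing a multi-logit likelihood, with a group norm penalty, over all directed acyclic graphs. Whether the global optimum is consistent for observational data has been an open question. The difficulty is that many graphs represent the same distribution and a convex penalty does not count edges. We show that the answer is governed by the short cycles of the skeleton. For binary variables and a skeleton without cycles of length three or four, the representations of least $\ell_1$ norm are exactly the Markov equivalence class of the true graph, for every value of the parameter. For $p$ nodes of bounded degree and $n$ observations, the thresholded estimator errs on $O(p\sqrt{\log(np)/n}+m)$ pairs of nodes, where $m$ edges lie on such cycles. This allows $\log p=o(n)$ and requires no faithfulness, no irrepresentable condition and no assumption on other orderings of the nodes. Both cycle lengths are true obstructions. With three levels, the usual Euclidean group norm fails already on one v-structure. A group norm based on odds ratios restores consistency for locally tree-like networks with any fixed number of levels.
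\end{abstract}

\section{Introduction}\label{sec:intro}

A Bayesian network describes the joint distribution of many variables by a directed acyclic graph (DAG), and in applications the graph is often the object of interest. It is usually estimated in one of two ways. Constraint-based methods test conditional independence. They are consistent in high dimensions under strong faithfulness \citep{Kalisch07}, which is a restrictive condition \citep{Uhler13}. Score-based methods optimize a penalized likelihood over DAGs, very often with a lasso or group lasso penalty \citep{Fu13,Zheng18,Bello22}. For categorical data, \citet{Gu19} combined multi-logit conditional distributions with a group norm penalty. Their theory treats a fixed number of nodes, each of which is perturbed experimentally. They left open the consistency of the global optimum for high-dimensional observational data.

Earlier work gives reason to doubt such a result. An observational distribution may have representations in many orderings of the nodes, and only the penalty can choose among them. In Gaussian models the $\ell_1$ norm varies within an equivalence class and can prefer a wrong graph \citep{Geer13,Jin24}. The theory of structure recovery has therefore relied on concave penalties, or on conditions that involve all orderings \citep{Aragam15,AAZ15}. The picture for discrete data is similar. \citet{Ye22} prove consistency of the group lasso for fixed dimension, assuming that no other DAG represents the distribution. \citet{Deng25} and \citet{Deng26} use a concave penalty. The latter paper is the closest to ours and allows arbitrary graphs. It needs $n\gtrsim p^4\log n$ observations on $p$ nodes, a lower bound on the nonzero coefficients of every representation, and a likelihood gap for every ordering that admits none. It obtains Markov equivalence by further assuming that the sparsest representations are Markov equivalent.

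In this paper we show that a convex penalty does select the right graph in discrete models, provided that the skeleton has few short cycles. For binary variables, the estimator of \citet{Gu19} recovers all but a vanishing fraction of the edges and v-structures when $\log p=o(n)$ and $o(p)$ edges lie on cycles of length three or four. Apart from this, we assume only that the true degrees are bounded and that the true coefficients are bounded, with the nonzero ones bounded away from zero. The search ranges over all DAGs, with no limit on their degrees or coefficients. We also show that consistency fails in the presence of triangles, of four-cycles, or of a variable with three levels. The last failure is due to the Euclidean group norm, and we repair it with a different norm.

The proof uses three classical ideas: a dual certificate, as in basis pursuit \citep{Candes05}; the contraction of odds ratios under averaging \citep{Birkhoff57}; and local resampling, as in the variational principle for Gibbs measures \citep{Lanford69}. The new ingredient is a single certificate that is valid for all orderings at once. Scarcity of short cycles has been used before to justify test-based procedures \citep{Anandkumar12,Sondhi19}. We need no decay of correlations.

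Section~\ref{sec:form} defines the model and the estimator. Section~\ref{sec:ident} identifies the representations of least norm, and Section~\ref{sec:high} gives the high-dimensional theory. Section~\ref{sec:counter} presents the counterexamples, and Section~\ref{sec:disc} discusses what remains open. All proofs are in the Appendix.

\section{Problem Formulation}\label{sec:form}

\subsection{Discrete Bayesian networks}

Let $X_i\in\{1,\ldots,r_i\}$, $i=1,\ldots,p$, be categorical variables whose distribution $P$ factorizes according to a DAG $\calG$. Write $\Gamma$ for the skeleton of $\calG$ and $N(i)$ for the neighbors of $i$ in $\Gamma$. Cycles, degrees and distances always refer to this undirected graph.

A v-structure is a triple $i\to c\leftarrow j$ with $i$ and $j$ nonadjacent. The \emph{pattern} of a DAG is its skeleton, with an arrow kept on each edge that belongs to a v-structure. Two DAGs are Markov equivalent if and only if their patterns coincide \citep{Verma90}. We measure error by $d(\calG,\calG')$, the number of pairs of nodes on which the two patterns differ.

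\subsection{The multi-logit model}

The parameter $\theta_c$ of node $c$ consists of an intercept $\mu_c\in\mathbb{R}^{r_c}$ and blocks $B_{ci}\in\mathbb{R}^{r_c\times r_i}$, $i\ne c$. We set $\mu_c(1)$ and the first row and column of each block to zero. Put
\[
\eta_c(x)=\mu_c+\sum_{i\ne c}B_{ci}(\cdot,x_i),\qquad
A(\eta)=\log\sum_\ell e^{\eta_\ell},\qquad
f_c(x;\theta_c)=\eta_c(x)_{x_c}-A(\eta_c(x)).
\]
The graph of $\theta=(\theta_1,\ldots,\theta_p)$ has an edge $i\to c$ when $B_{ci}\ne0$. If this graph is acyclic, then $Q_\theta=\exp\sum_cf_c$ is a probability distribution, and
\begin{equation}\label{eq:expand}
\log Q_\theta(x)=\sum_c\mu_c(x_c)+\sum_{i<j}\bar B_{ij}(x_i,x_j)-\sum_cA(\eta_c(x)),
\qquad \bar B_{ij}=B_{ij}+B_{ji}^T .
\end{equation}
At most one of the two terms in $\bar B_{ij}$ is nonzero. We assume $P=Q_{\theta^*}$, where $\theta^*$ has graph $\calG$. Any acyclic $\theta$ with $Q_\theta=P$ is called a \emph{representation} of $P$.

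\subsection{Group norm penalties}

A \emph{cross difference} of a function $F$ in two of its arguments is a quantity
\[
F(\ell,a)-F(\ell',a)-F(\ell,a')+F(\ell',a'),
\]
with any other arguments held fixed. For a block $B$, let $\rho(B)$ be its largest absolute cross difference. Thus $\rho(B_{ci})$ is the largest conditional log odds ratio on the edge $i\to c$. It is a norm on our blocks, it dominates every entry, and it is unchanged by transposition. Define
\[
\norm{\theta_c}=\sum_{i}\rho(B_{ci}),\qquad \norm{\theta}=\sum_c\norm{\theta_c},\qquad
\off_c(\theta)=\sum_{i\notin N(c)}\rho(B_{ci}),\qquad \off(\theta)=\sum_c\off_c(\theta).
\]
The last quantity is the weight that $\theta$ places outside the true skeleton.

We observe $n$ independent draws from $P$, with $n,p\ge2$. Let $\Pn$ denote the sample average and $\E$ the expectation under $P$. The estimator minimizes
\begin{equation}\label{eq:obj}
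R(\theta)=-\Pn\log Q_\theta+\lambda\norm{\theta}
\end{equation}
over all acyclic $\theta$. For a fixed ordering of the nodes this is a convex program.

In place of $\rho$, \citet{Gu19} use the Euclidean norm $\rho_2(B)$ of the block obtained by centering each column of $B$. For binary variables a block has one free entry $w_{ci}$, and $\rho=|w_{ci}|=\sqrt2\,\rho_2$. In that case \eqref{eq:obj} is the lasso, and it coincides with their estimator up to the scale of $\lambda$.

\section{Representations of Least Norm}\label{sec:ident}

For a fixed network and a slowly decreasing $\lambda$, the estimator approaches a representation of least norm. The first question is therefore which representations these are.

\begin{theorem}\label{thm:ident}
Suppose that all variables are binary and that $\Gamma$ has no cycle of length three or four. If $\theta$ is a representation of $P$ with all $|w_{ci}|\le L$, then
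\[
\norm{\theta}\ \ge\ \norm{\theta^*}+\tfrac12\{1-\tanh(L/4)\}\off(\theta).
\]
The graphs of the representations of least norm are exactly the DAGs that are Markov equivalent to $\calG$.
\end{theorem}

There is no condition on the degrees, or on the signs and sizes of the coefficients. In particular $P$ may be unfaithful, for instance because two directed paths of lengths two and three cancel.

The mechanism can be seen in \eqref{eq:expand}. A competing representation can lower the coefficient on a true edge $\{i,j\}$ only if common children of $i$ and $j$ supply the missing interaction through their terms $A(\eta_c)$. In the absence of triangles, each such child needs an edge outside $\Gamma$. The gradient of $A$ is a probability vector, and this forces the new edge to cost more than it saves. The proof shows that the cost remains larger even when one new edge helps to lower many true ones.

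\section{High-Dimensional Theory}\label{sec:high}

\subsection{Error bounds}

We now allow any fixed number of levels and any number of short cycles. Our assumption is the following.
\begin{itemize}
\item[(A1)] Every node has at most $r$ levels and at most $D$ neighbors, where $D\geq1$. All $\rho(B^*_{ci})$ and all $|\mu^*_c(\ell)|$ are at most $W$.
\end{itemize}
The bounds apply to a class of estimates that is larger than the set of global minimizers.

\begin{definition}[Nodewise optimality]
An acyclic $\hth$ is nodewise optimal if each $\hth_c$ minimizes $-\Pn f_c+\lambda\norm{\theta_c}$ among the $\theta_c$ that use only the parents of $c$ in $\hth$. Its excess is $\xi=\max\{0,R(\hth)-R(\theta^*)\}$.
\end{definition}

A global minimizer is nodewise optimal and has $\xi=0$. Throughout, $\eps=\sqrt{\log(np)/n}$.

\begin{theorem}\label{thm:main}
Assume (A1). There are constants $g$ and $C$ depending only on $(r,D,W)$, with $g=4$ when $r=2$, such that the following holds. Let $m$ be the number of edges of $\Gamma$ that lie on a cycle of length at most $g$, and let $C\eps\le\lambda\le1/C$. With probability at least $1-1/(np)$, a global minimizer of \eqref{eq:obj} exists, and every nodewise optimal $\hth$ satisfies
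\[
\KL(P\,\|\,Q_{\hth})\le C\lambda e,\qquad
\sum_{i<j}\rho\bigl(\hat{\bar B}_{ij}-\bar B^*_{ij}\bigr)\le Ce,
\qquad\text{where } e=\lambda p+m+\xi/\lambda .
\]
\end{theorem}

Take a global minimizer with $\lambda\asymp\eps$ and $m=0$. The divergence is then $O(p\log(np)/n)$ and the $\ell_1$ error is $O(p\eps)$. These are the usual lasso rates for $p$ sparse regressions in a known ordering.

\subsection{Structure recovery}

The \emph{strength} $s_{icj}(\theta)$ of a triple is the largest absolute cross difference of $A(\eta_c(x))$ in $(x_i,x_j)$. It vanishes unless $i$ and $j$ are both parents of $c$.
\begin{itemize}
\item[(A2)] Every edge $i\to c$ of $\calG$ has $\rho(B^*_{ci})\ge\alpha>0$. If $r>2$, every v-structure of $\calG$ also has strength at least $\alpha$.
\end{itemize}
Let $\hat\calG$ consist of the edges with $\rho(\hat B_{ci})>\alpha/2$. If $r>2$, v-structures with fitted strength at most $\alpha/2$ are ignored in forming its pattern.

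\begin{theorem}\label{thm:pattern}
Assume (A1) and (A2). On the event of Theorem~\ref{thm:main}, every nodewise optimal $\hth$ satisfies
\[
d(\hat\calG,\calG)\le C'(\lambda p+m+\xi/\lambda),
\]
where $C'$ depends only on $(r,D,W,\alpha)$.
\end{theorem}

For a global minimizer with $\lambda\asymp\eps$, we obtain $d(\hat\calG,\calG)=o(p)$ whenever $\log p=o(n)$ and $m=o(p)$. If $m=0$, the Markov equivalence class is recovered exactly once $n$ exceeds a constant multiple of $p^2\log(np)$.

\begin{remark}
Some condition on v-structures is needed when $r>2$. Suppose that $X_c$ is a pair of conditionally independent binary variables, one affected only by $X_i$ and the other only by $X_j$. Then $i\to c\leftarrow j$ and $i\leftarrow c\to j$ can represent the same distribution. The skeleton is recovered without this condition, by Theorem~\ref{thm:main}.
\end{remark}

\begin{remark}
A fixed point of blockwise coordinate descent is nodewise optimal, because each nodewise problem is convex with a block separable penalty. Theorem~\ref{thm:pattern} thus applies to the algorithm of \citet{Gu19} for binary data, whenever it converges. Beyond the first $O(\lambda p+m)$ errors, each further error raises the objective by a constant multiple of $\lambda$.
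\end{remark}

\section{Counterexamples}\label{sec:counter}

For binary variables, neither cycle length can be removed from the definition of $m$. With more levels, $\rho$ cannot be replaced by the Euclidean norm.

\begin{theorem}\label{thm:counter}
Let $\calG$ consist of disjoint copies of a small network $\calG_0$, all with the same parameter.
\begin{itemize}
\item[(a)] Let $\calG_0$ be the binary network with edges $1\to3\leftarrow2$ and $2\to4\leftarrow3$. There is a nonempty open set of parameters on $\calG_0$, each of which admits a constant $C$ with the following property. If $C\eps\le\lambda\le1/C$, then with probability at least $1-1/(np)$ every global minimizer of \eqref{eq:obj} has $d(\hat\calG,\calG)\ge p/8$, whatever threshold is used.
\item[(b)] Let $\calG_0$ be $1\to3\leftarrow2$, where $X_1$ has three levels and $X_2,X_3$ are binary. The conclusion of (a) holds when the penalty uses $\rho_2$ in place of $\rho$.
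\item[(c)] There are binary networks $\calG$ and $\calG'$, each made of $p/4$ disjoint four-cycles, that have the same distribution and satisfy $d(\calG,\calG')=p$.
\end{itemize}
\end{theorem}

Parts (a) and (b) hold on open sets, so they are not caused by exceptional parameter values. Part (c) defeats every estimator. By (a) and (c), the term $m$ in Theorem~\ref{thm:pattern} has the right order for binary data. The skeleton in (b) is a forest, so the same network is recovered when the penalty uses $\rho$.

\section{Discussions}\label{sec:disc}

We have shown that the penalized multi-logit estimator is not consistent for all observational distributions, but that it is consistent in high dimensions for binary networks with few triangles and four-cycles. With the odds ratio norm, the positive result extends to locally tree-like networks with more levels.

The results have several limitations. For $n$ below order $p^2$ we prove recovery of almost all of the pattern, not all of it. This is a statement about one estimator, and other procedures recover the moral graph of a bounded-degree network exactly from $O(\log p)$ observations under nondegeneracy conditions \citep{Bresler13}. Our constants grow very quickly with $D$ and $W$, as does $g$ when $r>2$. We also do not show that coordinate descent reaches a small excess $\xi$. Two natural next questions are whether hubs can be allowed in Theorem~\ref{thm:main}, and whether four-cycles are harmless for almost every parameter.

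\appendix
\section*{Appendix: Proofs}
\renewcommand{\thesubsection}{A.\arabic{subsection}}

For a vector or function $u$, let $\osc u=\max u-\min u$. Put $\pi=\nabla A$ and $\sigma(z)=1/(1+e^{-z})$. Since $\pi(\eta)$ is a probability vector, adding $u$ to $\eta_c$ changes $f_c$ by at most $\osc u$. Every column of a block $B$, and every difference of two columns, has oscillation at most $\rho(B)$.

Let $S_i$ be the set of nodes within distance two of $i$. A \emph{test at $i$} is an operator
\[
TF(x)=\sum_y\nu(y)F(y,x_{-S}),
\]
where $S\subset S_i$, the sum is over the configurations $y$ of $S$, $\sum_y\nu(y)=0$ and $\sum_y|\nu(y)|\le4$.

\subsection{A certificate for all orderings}

The first lemma is a form of the contraction of \citet{Birkhoff57}.

\begin{lemma}\label{lem:contract}
For all vectors $\eta,u,v$,
\[
|A(\eta+u+v)-A(\eta+u)-A(\eta+v)+A(\eta)|\le\osc(u)\tanh\{\osc(v)/4\}.
\]
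\end{lemma}
\begin{proof}
The expression inside the absolute value equals $\int_0^1\langle u,\pi(\eta+su+v)-\pi(\eta+su)\rangle\,ds$. Adding $v$ changes the log odds of any set of levels by at most $h=\osc v$. The two probability vectors are therefore within total variation distance $\max_z\{\sigma(z+h)-\sigma(z)\}=\tanh(h/4)$.
\end{proof}

\begin{lemma}\label{lem:local}
Let $\theta$ be acyclic with $\off(\theta)=0$, and consider cross differences in $(x_i,x_j)$.
\begin{itemize}
\item[(i)] If $\{i,j\}$ is an edge of $\Gamma$ on no triangle, those of $\log Q_\theta$ equal those of $\bar B_{ij}$.
\item[(ii)] If $i,j\in N(c)$ and the edge $\{i,c\}$ lies on no cycle of length at most four, those of $\log Q_\theta$ equal those of $-A(\eta_c)$.
\end{itemize}
\end{lemma}
\begin{proof}
In each case no other term of \eqref{eq:expand} depends on both $x_i$ and $x_j$.
\end{proof}

For binary variables we identify $\eta_c$ with its second coordinate. Up to sign, a nontrivial cross difference of $A(\eta_c)$ in $(x_i,x_j)$ is then
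\begin{equation}\label{eq:binary}
w_{ci}w_{cj}\int_0^1\!\!\int_0^1\sigma'(z+sw_{ci}+s'w_{cj})\,ds\,ds',
\end{equation}
where $z$ is the value of $\eta_c$ at $x_i=x_j=1$.

\begin{lemma}\label{lem:cert}
Let $L>0$, $\tau=\tanh(L/4)$ and $\kappa=(1-\tau)/2$, and let $D\ge1$ bound the degrees of $\Gamma$. Put $g=4$ if all variables are binary, and $g=4+\lceil (LD/(4\kappa))^2\rceil$ otherwise. Let $E_0$ be the set of edges of $\Gamma$ on no cycle of length at most $g$. There are tests $T_k$, at most $D$ at each node, such that every $T_k\log P$ is constant and
\[
\sum_kT_k\log P=\sum_{\{i,j\}\in E_0}\rho(\bar B^*_{ij}),\qquad
\sum_k\max_xT_k\log Q_\theta(x)\le\norm{\theta}-\kappa\off(\theta).
\]
The inequality holds for every acyclic $\theta$ with $\max_c\sum_i\rho(B_{ci})^2\le L^2$. In the binary case, $\max_{c,i}|w_{ci}|\le L$ suffices.
\end{lemma}

\begin{proof}
In both constructions below, the tests annihilate the intercept terms of \eqref{eq:expand}. The pairwise terms will contribute at most $\sum_{E_0}\rho(\bar B_{ij})\le\norm{\theta}-\off(\theta)$. For the inequality it then suffices to show that
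\begin{equation}\label{eq:charge}
\sum_k\max_x|T_kA(\eta_c)(x)|\le(1-\kappa)\off_c(\theta)\qquad\text{for every }c.
\end{equation}

\emph{Binary variables.} Let $N_0(i)$ be the set of nodes joined to $i$ by an edge of $E_0$. Define a configuration $z^+$ of $N_0(i)$ by setting $z^+_j=2$ if the true coefficient on the edge $\{i,j\}$ is positive, and $z^+_j=1$ otherwise. Let $z^-$ be the opposite configuration. Displaying only the arguments $x_i$ and $x_{N_0(i)}$, set
\[
T_iF=\tfrac12\{F(2,z^+)-F(1,z^+)-F(2,z^-)+F(1,z^-)\}.
\]
The pairwise terms of \eqref{eq:expand} contribute at most $\frac12\sum_{j\in N_0(i)}\rho(\bar B_{ij})$ to $T_i\log Q_\theta$, with equality for $\theta=\theta^*$. No true parent set contains both $i$ and a node of $N_0(i)$, since an edge of $E_0$ would then lie on a triangle. Hence $T_i\log P=\frac12\sum_{j\in N_0(i)}\rho(\bar B^*_{ij})$, and summing over $i$ gives the identity.

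Now fix $c$. We have $T_cA(\eta_c)=0$, because $\eta_c$ does not depend on $x_c$. For $i\ne c$, apply Lemma~\ref{lem:contract} to the changes in $\eta_c$ caused by $x_i$ and by $x_{N_0(i)}$, in either order. This gives
\[
|T_iA(\eta_c)|\le
\begin{cases}
\frac12|w_{ci}|, & i\notin N(c),\\[2pt]
\frac{\tau}{2}\sum_{j\in N_0(i)\setminus\{c\}}|w_{cj}|, & i\in N(c).
\end{cases}
\]
Each $j$ in the second line lies outside $N(c)$, since otherwise $\{i,j\}$ is on a triangle. It occurs for only one $i\in N(c)$, since otherwise $\{i,j\}$ is on a four-cycle. The sum over $i$ is therefore at most $\frac12(1+\tau)\off_c(\theta)$, which is \eqref{eq:charge}.

\emph{General levels.} For each $\{i,j\}\in E_0$, let $T_{ij}$ be a cross difference in $(x_i,x_j)$ with $T_{ij}\bar B^*_{ij}=\rho(\bar B^*_{ij})$. It is a test at either endpoint. The identity follows from Lemma~\ref{lem:local}(i).

Fix $c$ and write $u_i=\rho(B_{ci})$. Edges that contain $c$ contribute nothing to \eqref{eq:charge}. By Lemma~\ref{lem:contract}, any other edge $\{i,j\}$ contributes at most $u_i\tanh(u_j/4)$, and the same holds with $i$ and $j$ exchanged. We charge each edge to one endpoint outside $N(c)$. Call a node outside $N(c)\cup\{c\}$ \emph{heavy} if $u_i>4\kappa/D$, and \emph{light} otherwise. The set $U$ of heavy nodes has at most $g-4$ elements. There are three kinds of edges.

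First, take the edges of $E_0$ within $U\cup N(c)$, and merge $N(c)$ into one vertex. A loop or cycle in the resulting multigraph would give a cycle in $\Gamma$, possibly through $c$, of length at most $|U|+3$ that contains an edge of $E_0$. So the multigraph is a forest. Root each of its trees, using the merged vertex as a root, and charge each edge to its endpoint farther from the root. Each heavy node $i$ pays at most $\tau u_i$.

Second, charge an edge between $N(c)$ and a light node $j$ to $j$. There is at most one such edge for each $j$, since two would lie on a four-cycle. So $j$ pays at most $\tau u_j$.

Every remaining edge has both endpoints outside $N(c)$, and at least one of them is light. Charge it to the other endpoint $i$, at a cost of at most $u_i\kappa/D$. A node receives at most $D$ such charges.

In total, each node $i\notin N(c)$ pays at most $(\tau+\kappa)u_i=(1-\kappa)u_i$. This proves \eqref{eq:charge}.
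\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ident}]
Here $E_0$ contains all edges, so the inequality is Lemma~\ref{lem:cert} with $Q_\theta=P$. It follows that $\theta^*$ has least norm, and that any representation $\theta$ of the same norm has $\off(\theta)=0$. Lemma~\ref{lem:local}(i) gives $\bar B_{ij}=\bar B^*_{ij}$ on every edge, so the skeletons agree. For $i,j\in N(c)$, Lemma~\ref{lem:local}(ii) and \eqref{eq:binary} show that $\log P$ has a nonzero cross difference in $(x_i,x_j)$ exactly when $i\to c\leftarrow j$. This applies to both graphs, so the v-structures agree.

Conversely, Markov equivalent DAGs are connected by a sequence of reversals of covered edges, that is, edges $i\to j$ such that the parents of $j$ are $i$ and the parents of $i$ \citep{Chickering95}. Without triangles, $i$ has no parent and is the only parent of $j$. Bayes' rule reverses such an edge while preserving $P$ and the log odds ratio of the edge. Hence every DAG in the class carries a representation of norm $\norm{\theta^*}$.
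\end{proof}

\subsection{From divergence to local errors}

From now on we assume (A1). The letter $C$ denotes a constant that depends only on $(r,D,W)$ and may change from line to line.

Changing one coordinate changes $\log P$ by at most $2W(D+1)$. Hence $P(x_i\mid x_{-i})\ge q$, where $q=r^{-1}e^{-2W(D+1)}$, and by the chain rule $P(x_S\mid x_{-S})\ge q^{|S|}$. Each factor of $P$ involves nodes within distance two of one another. Therefore sets at pairwise distance at least three are conditionally independent given all the remaining variables.

\begin{lemma}\label{lem:entropy}
Let $T_k$ be tests, at most $D$ at each node. For every positive distribution $Q$ and every $0<t\le q^{D^2+1}/4$,
\[
\sum_k\min_xT_k(\log P-\log Q)(x)\le C\{\KL(P\,\|\,Q)/t+tp\}.
\]
\end{lemma}

\begin{proof}
By greedy coloring, split the tests into at most $C$ classes, so that the tests in one class sit at nodes at pairwise distance at least seven. Fix a class $I$. Its tests act on sets of at most $D^2+1$ nodes, and these sets are at pairwise distance at least three. Given the variables outside these sets, the corresponding groups of variables are independent under $P$, with laws $P_k\ge q^{D^2+1}$.

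Define $\tilde P$ by keeping the law of the outside variables and replacing each $P_k$ by $P_k-t\nu_k$, where $\nu_k$ is the weight function of $T_k$. The bound on $t$ makes each replacement a probability distribution. Bounding divergence by $\chi^2$ distance gives $\KL(\tilde P\,\|\,P)\le Ct^2|I|$.

Put $F=\log P-\log Q$ and replace the laws one at a time. The $k$th replacement lowers the expectation of $F$ by $t$ times an average of $T_kF$. Hence
\[
t\sum_{k\in I}\min_xT_kF(x)\le \E F-\E_{\tilde P}F
=\KL(P\,\|\,Q)-\KL(\tilde P\,\|\,Q)+\KL(\tilde P\,\|\,P)
\le\KL(P\,\|\,Q)+Ct^2|I|.
\]
Summing over the classes proves the lemma.
\end{proof}

\subsection{Sampling error}

Let $\theta^\circ$ be obtained from $\theta$ by setting to zero every block outside $\Gamma$. We may assume $\eps\le1$.

\begin{lemma}\label{lem:sample}
With probability at least $1-1/(np)$, both of the following hold.
\begin{itemize}
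\item[(i)] For every $i$ and every function $h$ of $x_{S_i}$, $|(\Pn-\E)h|\le C\eps\max|h|$.
\item[(ii)] For every $c$ and every $\theta_c$ with $\norm{\theta_c}\le n$ and $\norm{\mu_c}_\infty\le n$,
\[
(\Pn-\E)\{f_c(\cdot;\theta_c)-f_c(\cdot;\theta_c^\circ)\}\le C\eps\off_c(\theta)+C/n .
\]
\end{itemize}
\end{lemma}

\begin{proof}
Part (i) follows from Hoeffding's inequality, applied to the at most $pr^{D^2+1}$ configurations of the sets $S_i$.

For (ii), fix $c$, $\theta_c^\circ$ and $b>0$. Let $Z$ be the supremum of the left side over the remaining blocks, subject to $\off_c(\theta)\le b$. We use the following inequality of \citet{Maurer16}. If $\phi_1,\ldots,\phi_n$ are $K$-Lipschitz for the Euclidean norm and the $\zeta$'s are independent random signs, then for any bounded set of arrays $u$,
\[
\E\sup_u\sum_h\zeta_h\phi_h(u_h)\le\sqrt2K\,\E\sup_u\sum_{h,\ell}\zeta_{h\ell}u_{h\ell}.
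\]
The map $\eta\mapsto\eta_\ell-A(\eta)$ is $\sqrt2$-Lipschitz. Write $X_{hi}$ for the $h$th observation of $X_i$. Symmetrization, Maurer's inequality and the maximal inequality for sub-Gaussian variables give
\[
\E Z\le\frac{4r^2b}{n}\,\E\max_{i,\ell,a}\Bigl|\sum_h\zeta_{h\ell}1\{X_{hi}=a\}\Bigr|\le Cb\eps .
\]
The functions in the supremum are bounded by $b$. By the bounded differences inequality, $Z\le\E Z+bs$ except with probability $e^{-ns^2/2}$.

Take a union bound over $c$, over $b=2^j/n$ with $0\le j\le\lceil2\log_2n\rceil$, and over $\theta_c^\circ$ in the grid of mesh $1/n$ with coordinates in $[-n,n]$. This grid has dimension at most $r+Dr^2$. There are at most $pn^C$ cases, so $s=C\eps$ suffices. Rounding $\theta_c^\circ$ to the grid changes $f_c$ by at most $C/n$. Rounding $\off_c(\theta)$ up to a value of $b$ gives $b\le2\off_c(\theta)+1/n$.
\end{proof}

We work on this event from now on, with $C_0\eps\le\lambda\le1/C_0$ for a sufficiently large $C_0=C_0(r,D,W)$. Then $n$ is large, and every level of every variable has sample frequency at least $q/2$. Each nodewise objective is therefore coercive. Since there are finitely many orderings, a global minimizer exists.

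\begin{lemma}\label{lem:rows}
There is $L=L(r,D,W)$ such that every nodewise optimal $\hth$ satisfies, for every $c$,
\[
\norm{\hat\mu_c}_\infty\le\norm{\hth_c}+\log(2/q),\qquad
(\Pn-\E)f_c(\cdot;\hth_c)\le C\eps(1+\norm{\hth_c}),\qquad
\sum_i\rho(\hat B_{ci})^2\le L^2 .
\]
Lemma~\ref{lem:sample}(ii) applies to $\hth_c$. The same conclusions hold if the penalty uses $\rho_2$.
\end{lemma}

\begin{proof}
Comparison with $\theta_c=0$ gives
\begin{equation}\label{eq:zero}
-\Pn f_c+\lambda\norm{\hth_c}\le\log r .
\end{equation}
Stationarity in the intercept gives, for all levels $\ell$ and $\ell'$,
\[
q/2\le\Pn1\{X_c=\ell\}=\Pn\pi_\ell(\hat\eta_c)\le\exp\{\hat\mu_c(\ell)-\hat\mu_c(\ell')+\norm{\hth_c}\}.
\]
This proves the first claim, since $\hat\mu_c(1)=0$. By \eqref{eq:zero}, $\norm{\hth_c}\le(\log r)/\lambda\le\sqrt n$, so Lemma~\ref{lem:sample}(ii) applies. The function $f_c(\cdot;\hth_c^\circ)$ depends only on $x_{S_c}$ and is bounded by $C(1+\norm{\hth_c})$. The two parts of Lemma~\ref{lem:sample} now give the second claim. Together with \eqref{eq:zero}, it yields $-\E f_c\le1+\log r$.

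We have $-f_c\ge\max_\ell\hat\eta_c(x)_\ell-\hat\eta_c(x)_{x_c}$. The vector $\hat\eta_c$ does not depend on $X_c$, and each level of $X_c$ has conditional probability at least $q$. Hence $\E\osc\hat\eta_c\le(1+\log r)/q$.

Fix two levels $\ell,\ell'$ and write $Y=\hat\eta_c(X)_\ell-\hat\eta_c(X)_{\ell'}=\text{const}+\sum_iy_i(X_i)$. Split the nodes into at most $C$ classes, each consisting of nodes at pairwise distance at least three. For one class $I$, let $Y'$ be obtained by redrawing $X_I$ from its conditional law given $X_{-I}$. Given $X_{-I}$, the difference $Y-Y'$ is a sum of independent symmetric terms, and the $i$th term has mean absolute value at least $q^2\osc y_i$. Jensen's inequality, applied to the magnitudes of the terms, and Khintchine's inequality give
\[
2\E|Y|\ge\E|Y-Y'|\ge q^2\Bigl\{\tfrac13\sum_{i\in I}(\osc y_i)^2\Bigr\}^{1/2}.
\]
Now $\rho(\hat B_{ci})$ is the maximum of $\osc y_i$ over pairs of levels. Summing the squares over classes and pairs of levels proves the third claim. Finally, $\rho_2$ and $\rho$ are within constant factors of each other, so the same argument applies to $\rho_2$.
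\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

Take $L$ from Lemma~\ref{lem:rows}, and then $\kappa$, $g$ and $E_0$ from Lemma~\ref{lem:cert}. Write $\hat Q=Q_{\hth}$, $Q^\circ=Q_{\hth^\circ}$, $K=\KL(P\,\|\,\hat Q)$ and $O=\off(\hth)$. Let $t$ be as in Lemma~\ref{lem:entropy}; we choose it below.

\emph{Step 1: the penalty.} Apply Lemma~\ref{lem:entropy} to the tests of Lemma~\ref{lem:cert}. Since $\norm{\theta^*}\le\sum_{E_0}\rho(\bar B^*_{ij})+Wm$, we obtain
\begin{equation}\label{eq:step1}
\kappa O\le\norm{\hth}-\norm{\theta^*}+Wm+C(K/t+tp).
\end{equation}

\emph{Step 2: local errors.} Put $H=\log P-\log Q^\circ$. Let $\delta_i$ be the largest change in $H$ that can result from changing $x_i$ alone. Both distributions are supported on $\Gamma$, so such a change depends only on the coordinates in $S_i$. There is therefore a test $T_i$ at $i$ with $T_iH\equiv\delta_i$, namely the difference between two configurations of $S_i$ that differ only at $i$.

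Apply $T_i$ to $\log\hat Q-\log Q^\circ=\sum_c\{f_c(\cdot;\hth_c)-f_c(\cdot;\hth_c^\circ)\}$. A term with $c\in N(i)\cup\{i\}$ contributes at most $2\off_c(\hth)$ in absolute value. Any other term contributes at most $\rho(\hat B_{ci})$. The total over $i$ is at most $(2D+3)O$, so Lemma~\ref{lem:entropy} gives
\begin{equation}\label{eq:step2}
\sum_i\delta_i\le C(K/t+tp+O).
\end{equation}

\emph{Step 3: the likelihood.} Change the coordinates of $(1,\ldots,1)$ to those of $x$ one at a time. This writes $H(x)$ as a constant plus $\sum_ih_i(x)$, where $h_i$ depends only on $x_{S_i}$ and $|h_i|\le\delta_i$. By Lemma~\ref{lem:sample}(i), $|(\Pn-\E)H|\le C\eps\sum_i\delta_i$. By Lemma~\ref{lem:sample}(ii), $(\Pn-\E)(\log\hat Q-\log Q^\circ)\le C\eps O+Cp/n$. The inequality $R(\hth)\le R(\theta^*)+\xi$ now gives
\begin{equation}\label{eq:step3}
K+\lambda(\norm{\hth}-\norm{\theta^*})\le\xi+(\Pn-\E)(\log\hat Q-\log P)
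\le\xi+C\eps\Bigl(\sum_i\delta_i+O\Bigr)+Cp/n .
\end{equation}

\emph{Step 4: conclusion.} Combine \eqref{eq:step1}--\eqref{eq:step3}, using $\eps\le\lambda$ and $1/n\le\lambda^2$. For a constant $C_1=C_1(r,D,W)$,
\[
K+\kappa\lambda O\le\xi+W\lambda m+C_1\lambda(K/t+tp)+C_1\eps O+C_1\lambda^2p .
\]
Choose $t=2C_1\lambda$. If $C_0$ is large enough, this value is admissible in Lemma~\ref{lem:entropy}, and $C_1\eps\le\kappa\lambda/2$. The terms in $K$ and $O$ on the right are then absorbed on the left, which leaves $K+\lambda O\le C\lambda e$. Together with \eqref{eq:step2}, this gives
\begin{equation}\label{eq:final}
K\le C\lambda e,\qquad O+\sum_i\delta_i\le Ce .
\end{equation}
For $\{i,j\}\in E_0$, Lemma~\ref{lem:local}(i) gives $\rho(\hat{\bar B}_{ij}-\bar B^*_{ij})\le2\delta_i$. Each of the other $m$ edges contributes at most $L+W$, and the nonadjacent pairs contribute $O$ in total. The second bound of the theorem follows. \qed

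\subsection{Proof of Theorem~\ref{thm:pattern}}

Let $0<\delta<\min(1,\alpha/12)$. Call a node $i$ \emph{good} if $\delta_i\le\delta$, all of its edges are in $E_0$, and $\sum_{j\notin N(i)}\rho(\hat{\bar B}_{ij})\le\delta$. Call a node \emph{clean} if it and all its neighbors are good. By \eqref{eq:final}, at most $Ce/\delta$ nodes are not clean.

A good node $i$ has the same neighbors in $\hat\calG$ and $\calG$. Indeed, its true edges have fitted norm at least $\alpha-2\delta$, and its other pairs have fitted norm at most $\delta$.

Let $c$ be clean and let $i,j\in N(c)$ be distinct. Then $i$ and $j$ are nonadjacent in both graphs. Lemma~\ref{lem:local}(ii) gives $|s_{icj}(\hth^\circ)-s_{icj}(\theta^*)|\le2\delta_i$. Passing from $\hth^\circ$ to $\hth$ changes $A(\eta_c)$ by at most $\off_c(\hth)\le\delta$. Hence
\begin{equation}\label{eq:strength}
|s_{icj}(\hth)-s_{icj}(\theta^*)|\le6\delta .
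\end{equation}
If $r>2$, then (A2) and \eqref{eq:strength} show that the retained v-structures at $c$ are exactly the true ones. If $r=2$, then $\norm{\hth_c}\le DL+1$. By Lemma~\ref{lem:rows} and (A1), both $\hat\eta_c$ and $\eta^*_c$ are bounded by a constant $M_0=M_0(D,W)$. By \eqref{eq:binary}, a v-structure at $c$ in either graph has strength at least $\alpha'=(\alpha/2)^2\sigma'(M_0)$. Choose $\delta<\alpha'/6$. Then \eqref{eq:strength} again shows that the v-structures at $c$ agree.

The patterns thus agree on every pair of clean nodes. A pair on which they differ is either an edge of $\Gamma$ with an endpoint that is not clean, or an edge of $\hat\calG$ outside $\Gamma$. There are at most $DCe/\delta+2O/\alpha$ such pairs. \qed

\subsection{Proof of Theorem~\ref{thm:counter}}

Let $J$ denote the total penalty: $J=\sum\rho(B_{ci})$ in (a), and $J=\sum\rho_2(B_{ci})$ in (b). For a parameter $\theta_0$ on $\calG_0$, let $P_0$ be its distribution and let $J_0$ be the least value of $J$ over representations of $P_0$. This minimum exists, because each ordering admits at most one representation. We first find open sets of $\theta_0$ on which $\gamma=J(\theta_0)-J_0$ is positive.

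We use one observation. If every node has at most two parents, then \eqref{eq:expand} is a sum of functions of at most two variables. The conditional law of any variable given all the others is then multi-logit.

\emph{The example in (a).} For any $\theta_0$, both $\log P_0$ and the logarithm of the marginal law $P_0(x_2,x_3)P_0(x_4\mid x_2,x_3)$ are sums of such functions. So $P_0$ has a representation $\theta_1$ in the ordering $(2,4,3,1)$, and $\theta_1$ is continuous in $\theta_0$.

Consider the distribution in which $X_2\to X_4\to X_3$ is a chain with nonzero coefficients $u$ and $v$, and $X_1$ is independent of the rest. It is represented on $\calG_0$ by $w_{42}=u$, $w_{43}=v$, $w_{31}=0$ and $w_{32}=s$. Here $s\ne0$ is the marginal log odds ratio of $X_2$ and $X_3$. At this point,
\[
J(\theta_0)=|u|+|v|+|s|>|u|+|v|=J(\theta_1).
\]
The inequality persists in a neighborhood. We keep the part of the neighborhood in which all four coefficients are nonzero.

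\emph{The example in (b).} By the same observation, $P_0$ has a representation $\theta_1$ in the ordering $(3,1,2)$, again continuous in $\theta_0$. Consider the point at which $B_{32}=0$ and the second row of $B_{31}$ is $(0,u,u)$, with $u\ne0$. There $J(\theta_0)=|u|$. The only nonzero block of $\theta_1$ is $B_{31}^T$, whose second column becomes $(-2u/3,u/3,u/3)^T$ after centering. So $J(\theta_1)=\sqrt{2/3}\,|u|<J(\theta_0)$. This persists in a neighborhood, and we keep the part in which both blocks are nonzero.

\emph{Many copies.} Let $\calG$ have $M\ge p/4$ copies, and let $\hth$ be a global minimizer. Constants may now depend on $\theta_0$. Compare $\hth$ with a representation of $P$ that has penalty $MJ_0$. Lemmas~\ref{lem:sample}(i) and~\ref{lem:rows} give
\[
\KL(P\,\|\,Q_{\hth})+\lambda J(\hth)\le\lambda MJ_0+C\eps\{p+J(\hth)\}.
\]
If $\lambda/\eps$ is large, it follows first that $J(\hth)\le CM$, and then that
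\begin{equation}\label{eq:copies}
\KL(P\,\|\,Q_{\hth})\le C\lambda M,\qquad J(\hth)\le MJ_0+CM\eps/\lambda .
\end{equation}
Define a parameter $\theta^{(k)}$ on the $k$th copy as follows. Keep the blocks of $\hth$ within the copy, and replace the contribution of the other copies to each $\hat\eta_c$ by its mean. The copies are independent under $P$, and $-f_c$ is convex in $\eta_c$. Jensen's inequality therefore gives $\sum_k\KL(P_0\,\|\,Q_{\theta^{(k)}})\le\KL(P\,\|\,Q_{\hth})$. Also $\sum_kJ(\theta^{(k)})\le J(\hth)$.

For each ordering of one copy, the map $\theta\mapsto\KL(P_0\,\|\,Q_\theta)$ is continuous, has compact sublevel sets, and has at most one zero. In a topological ordering of $\calG_0$, that zero is $\theta_0$. Hence there is $\delta>0$ with the following property. If $\KL(P_0\,\|\,Q_\theta)\le\delta$, then $J(\theta)\ge J_0-\gamma/8$. If in addition the graph of $\theta$ contains $\calG_0$, then $J(\theta)\ge J_0+7\gamma/8$. By \eqref{eq:copies}, the divergence exceeds $\delta$ on at most $C\lambda M$ copies.

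Suppose that the patterns of $\hat\calG$ and $\calG$ agree on all pairs within some copy. Then $\hat\calG$ contains $1\to3\leftarrow2$ in that copy. In (a) it also contains $3\to4$, since $1\to3\leftarrow4$ is not a v-structure of $\hat\calG$, and it contains $2\to4$ by acyclicity. So the graph of $\theta^{(k)}$ contains $\calG_0$. If this happened on at least half of the copies, we would have
\[
J(\hth)\ge M\{J_0-\gamma/8+\gamma/2-C\lambda(J_0+\gamma)\}.
\]
This contradicts \eqref{eq:copies} when $\lambda$ and $\eps/\lambda$ are small enough. Hence $d(\hat\calG,\calG)\ge M/2\ge p/8$, which proves (a) and (b).

\emph{The example in (c).} Code the levels by $\pm1$, fix $u\ne0$, and let
\[
P_0(x)\propto\exp\{ux_3(x_1+x_2)+ux_4(x_1-x_2)\}=\exp\{ux_1(x_3+x_4)+ux_2(x_3-x_4)\}.
\]
Summing the first form over $x_3$ and $x_4$ gives $4\cosh(2u)$, whatever the values of $x_1$ and $x_2$. So $X_1$ and $X_2$ are independent, and $X_3$ and $X_4$ are conditionally independent and logistic given them. This represents $P_0$ by the four edges from $\{1,2\}$ to $\{3,4\}$. The second form represents it by the four reversed edges. In both graphs every edge belongs to a v-structure, so the patterns differ on four pairs. Taking $p/4$ copies proves (c). \qed

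\begin{thebibliography}{99}

\bibitem[Anandkumar et~al.(2012)]{Anandkumar12}
Anandkumar, A., Tan, V.~Y.~F., Huang, F., and Willsky, A.~S. (2012), ``High-dimensional structure estimation in Ising models: Local separation criterion,'' \textit{The Annals of Statistics}, 40, 1346--1375.

\bibitem[Aragam et~al.(2015)]{AAZ15}
Aragam, B., Amini, A.~A., and Zhou, Q. (2015), ``Learning directed acyclic graphs with penalized neighbourhood regression,'' arXiv:1511.08963.

\bibitem[Aragam and Zhou(2015)]{Aragam15}
Aragam, B. and Zhou, Q. (2015), ``Concave penalized estimation of sparse Gaussian Bayesian networks,'' \textit{Journal of Machine Learning Research}, 16, 2273--2328.

\bibitem[Bello et~al.(2022)]{Bello22}
Bello, K., Aragam, B., and Ravikumar, P. (2022), ``DAGMA: Learning DAGs via M-matrices and a log-determinant acyclicity characterization,'' in \textit{Advances in Neural Information Processing Systems}, 35.

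\bibitem[Birkhoff(1957)]{Birkhoff57}
Birkhoff, G. (1957), ``Extensions of Jentzsch's theorem,'' \textit{Transactions of the American Mathematical Society}, 85, 219--227.

\bibitem[Bresler et~al.(2013)]{Bresler13}
Bresler, G., Mossel, E., and Sly, A. (2013), ``Reconstruction of Markov random fields from samples: Some observations and algorithms,'' \textit{SIAM Journal on Computing}, 42, 563--578.

\bibitem[Cand\`es and Tao(2005)]{Candes05}
Cand\`es, E.~J. and Tao, T. (2005), ``Decoding by linear programming,'' \textit{IEEE Transactions on Information Theory}, 51, 4203--4215.

\bibitem[Chickering(1995)]{Chickering95}
Chickering, D.~M. (1995), ``A transformational characterization of equivalent Bayesian network structures,'' in \textit{Proceedings of the Eleventh Conference on Uncertainty in Artificial Intelligence}, pp. 87--98.

\bibitem[Deng and Aragam(2025)]{Deng25}
Deng, C. and Aragam, B. (2025), ``Differentiable structure learning and causal discovery for general binary data,'' arXiv:2509.21658.

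\bibitem[Deng et~al.(2026)]{Deng26}
Deng, C., Lee, I., and Aragam, B. (2026), ``Nonasymptotic causal structure learning in generalized linear DAGs with continuous optimization,'' arXiv:2611.11667.

\bibitem[Fu and Zhou(2013)]{Fu13}
Fu, F. and Zhou, Q. (2013), ``Learning sparse causal Gaussian networks with experimental intervention: Regularization and coordinate descent,'' \textit{Journal of the American Statistical Association}, 108, 288--300.

\bibitem[Gu et~al.(2019)]{Gu19}
Gu, J., Fu, F., and Zhou, Q. (2019), ``Penalized estimation of directed acyclic graphs from discrete data,'' \textit{Statistics and Computing}, 29, 161--176; arXiv:1403.2310.

\bibitem[Jin et~al.(2024)]{Jin24}
Jin, K., Ng, I., Zhang, K., and Huang, B. (2024), ``Revisiting differentiable structure learning: Inconsistency of $\ell_1$ penalty and beyond,'' arXiv:2410.18396.

\bibitem[Kalisch and B\"uhlmann(2007)]{Kalisch07}
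Kalisch, M. and B\"uhlmann, P. (2007), ``Estimating high-dimensional directed acyclic graphs with the PC-algorithm,'' \textit{Journal of Machine Learning Research}, 8, 613--636.

\bibitem[Lanford and Ruelle(1969)]{Lanford69}
Lanford, O.~E. and Ruelle, D. (1969), ``Observables at infinity and states with short range correlations in statistical mechanics,'' \textit{Communications in Mathematical Physics}, 13, 194--215.

\bibitem[Maurer(2016)]{Maurer16}
Maurer, A. (2016), ``A vector-contraction inequality for Rademacher complexities,'' in \textit{Algorithmic Learning Theory}, Springer, pp. 3--17.

\bibitem[Sondhi and Shojaie(2019)]{Sondhi19}
Sondhi, A. and Shojaie, A. (2019), ``The reduced PC-algorithm: Improved causal structure learning in large random networks,'' \textit{Journal of Machine Learning Research}, 20(164), 1--31.

\bibitem[Uhler et~al.(2013)]{Uhler13}
Uhler, C., Raskutti, G., B\"uhlmann, P., and Yu, B. (2013), ``Geometry of the faithfulness assumption in causal inference,'' \textit{The Annals of Statistics}, 41, 436--463.

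\bibitem[van~de Geer and B\"uhlmann(2013)]{Geer13}
van~de Geer, S. and B\"uhlmann, P. (2013), ``$\ell_0$-penalized maximum likelihood for sparse directed acyclic graphs,'' \textit{The Annals of Statistics}, 41, 536--567.

\bibitem[Verma and Pearl(1990)]{Verma90}
Verma, T. and Pearl, J. (1990), ``Equivalence and synthesis of causal models,'' in \textit{Proceedings of the Sixth Conference on Uncertainty in Artificial Intelligence}.

\bibitem[Ye et~al.(2022)]{Ye22}
Ye, Q., Amini, A.~A., and Zhou, Q. (2022), ``Distributed learning of generalized linear causal networks,'' arXiv:2201.09194.

\bibitem[Zheng et~al.(2018)]{Zheng18}
Zheng, X., Aragam, B., Ravikumar, P., and Xing, E.~P. (2018), ``DAGs with NO TEARS: Continuous optimization for structure learning,'' in \textit{Advances in Neural Information Processing Systems}, 31.

\end{thebibliography}

\end{document}
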